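# A Linear-Time Algorithm to Minimize Beam-On Time for Multileaf Collimator Problems with Local Monotone Constraints

Claude

*Autonomous unpublished manuscript*

We consider the delivery of an $m\times n$ integer intensity matrix by a multileaf collimator in minimum beam-on time. Ahuja and Hamacher solved the unconstrained problem in $O(nm)$ time, obtaining one decomposition for each row. We prove the same bound for a class of constrained problems, and our bound includes listing the shape matrices, each given by the leaf moves that lead to it. The constraints are range limits, dose tolerances, and monotone inequalities between positions in the same or adjacent rows that hold whenever the two positions coincide. They cover every combination of interleaf motion, interleaf distance and leaf spread constraints, and also the tongue-and-groove constraint if interleaf motion is imposed. The previous bound under interleaf motion was $O(nm\log m+Km)$ for $K$ shape matrices written in full. Our algorithm is deterministic and runs on a word RAM whose words hold the entries. Because listing the usual sweep solution is as hard as sorting integers, we construct a different optimal solution whose moves can be ordered in linear time. We also show that comparison-based algorithms need $\Omega(nm\log m)$ steps to list any optimal solution, even without constraints.

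**Keywords:** multileaf collimators; beam-on time; longest paths; integer sorting; lower bounds; radiation therapy

## 1. INTRODUCTION

In intensity-modulated radiation therapy, a tumor is irradiated from several directions. The cross section of each beam is divided into an $m\times n$ grid of *bixels*, and the treatment plan prescribes a nonnegative integer dose $M_{ij}$ for every bixel. The source is uniform, so the *intensity matrix* $M$ has to be assembled with a *multileaf collimator*. In row $i$ this device has a left leaf at position $l_i$ and a right leaf at position $r_i$, where $1\le l_i\le r_i\le n+1$. Bixel $(i,j)$ is exposed exactly when $l_i\le j<r_i$, and the 0-1 matrix of the exposed bixels is a *shape matrix*. The *minimum beam-on time problem* asks for a representation of $M$ as a positive combination of shape matrices whose coefficients have the smallest sum.

Ahuja and Hamacher [1] solved this problem in $O(nm)$ time by one flow computation per row. That bound cannot be lowered, but it has two limitations. First, it assumes that the rows are independent, which is false for many collimators. Second, it pays for the $m$ row decompositions but not for combining them into shape matrices. We address both.

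To describe the constraints, we give each row at most $q$ *variables* with values in $\{1,\dots,n+1\}$, where $q$ is a constant. Two of them are $l_i$ and $r_i$, and the others are auxiliary. A *rule* is an inequality

$$u\le\varphi(v),\tag{1}$$

where $u$ and $v$ are variables of the same row or of adjacent rows, and $\varphi$ is a nondecreasing map of $\{1,\dots,n+1\}$ into itself with $\varphi(j)\ge j$ for all $j$. The inequalities $l_i\le r_i$ are always among the rules. Rules for the same ordered pair can be combined by taking a minimum, so we assume that the rules are given as $O(m)$ tables of length $n+1$. Each variable may also have *range limits* $u^-\le u\le u^+$, which model restricted leaf travel.

A *setting* $Y$ assigns values to all variables and determines a shape matrix $S(Y)$. It is *admissible* if it obeys all rules and range limits. A closed row still has a position $l_i=r_i$, and the constraints apply to it. The following standard constraints can be written as rules, in any combination.

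1. *Interleaf motion.* Opposite leaves of adjacent rows may not overlap: $l_i\le r_{i+1}$ and $l_{i+1}\le r_i$.

2. *Interleaf distance.* Any two left leaves, adjacent or not, are at most $\Delta$ apart. We introduce auxiliary variables with $s_i\le s_{i+1}\le s_i$, so that all rows share one value $s$, and require $s\le l_i\le\min\{s+\Delta,n+1\}$. A second shared variable handles the right leaves.

3. *Leaf spread and prescribed subfields.* All leaves of a setting must lie in one of several given intervals, which together cover $\{1,\dots,n+1\}$. With a shared variable $s$, we require $s\le l_i$ and $r_i\le\varphi(s)$. Here $\varphi(j)$ is the largest right end of an interval that starts at or before $j$.

4. *Tongue-and-groove, together with interleaf motion.* For adjacent rows $i,i'$, let $C=\{j:M_{ij}\le M_{i'j}\}$. For $j\in C$, bixel $(i,j)$ may be exposed only if $(i',j)$ is. Let $\varphi(j)$ be the least element of $C\cup\{n+1\}$ that is at least $j$, and require $l_{i'}\le\varphi(l_i)$ and $r_i\le\varphi(r_{i'})$. These rules forbid exactly the cases $l_i\le j<l_{i'}$ and $r_{i'}\le j<r_i$ with $j\in C$. Under interleaf motion, these are precisely the cases in which $(i,j)$ is exposed and $(i',j)$ is not.

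We also allow dose tolerances, given by integer matrices $0\le A\le B$. Our problem is to

$$\text{minimize } z=\sum_{k=1}^K x_k\tag{2a}$$

subject to

$$A\le\sum_{k=1}^K x_kS(Y_k)\le B,\tag{2b}$$

$$Y_k\text{ is admissible and }x_k>0\text{ for }k=1,\dots,K.\tag{2c}$$

We write $z^*$ for the optimal value. The problem of [1] is the case $A=B=M$ with no constraints other than $l_i\le r_i$.

A *move* assigns a value to one variable. A *leaf sequence* lists, for $k=1,\dots,K$, the weight $x_k$ and moves that turn $Y_{k-1}$ into $Y_k$, where $Y_0$ has all variables equal to 1. Some such encoding is needed for a linear bound. Indeed, finitely many proper subspaces cannot contain all intensity matrices, so some matrices require $K\ge nm$. Writing that many settings in full takes $\Omega(nm^2)$ time.

Exact algorithms for these problems usually produce a *sweep*, in which all leaves travel from left to right, following Bortfeld et al. [5]. The interleaf motion constraint was treated by Kamath et al. [14], Boland et al. [4], Baatar et al. [2] and Kalinowski [12]. Kamath et al. [15] and Kalinowski [13] added the tongue-and-groove constraint, and Kiesel and Kalinowski [16] added tolerances. Chen et al. [7] studied subfields, including the choice of their positions, which we do not consider. The closest work is that of Engelbeen and Fiorini [8], who reduce the constrained problem to finding a potential in a network. They obtain $O(nm+Km)$ time under interleaf distance, and $O(nm\log m+Km)$ time under interleaf motion or both constraints.

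Our main result, Theorem 2, is that an optimal leaf sequence for (2) can be computed deterministically in $O(nm)$ time. We work on the standard word RAM with multiplication. Its word length $w\ge\max\{2,\log_2 nm\}$ is arbitrary, provided that each entry of $B$ fits in a word. As usual, constants that depend only on $w$ are given, and operations on $O(w)$-bit integers take constant time.

Section 2 finds an optimal sweep in $O(nm)$ time by extending the potential method of [8, 12]. Listing this sweep would cost a further factor $\log m$ with a heap, or a smaller unbounded factor with the integer sorting algorithms of [10, 11]. Radix sort avoids the loss for polynomially bounded entries. Section 3 contains the main new idea, which avoids it for all entries by rearranging the sweep. Section 4 shows that no comparison-based algorithm can do the same.

## 2. THE LONGEST PATH FORMULATION

Given a solution of (2), let $t(u,j)$ be the total weight of the settings in which $u\le j$, for $1\le j\le n$. We consider the following system:

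$$0\le t(u,1)\le\dots\le t(u,n),\tag{3a}$$

$$t(v,j)\le t(u,\varphi(j))\quad\text{for each rule (1) and each $j$ with }\varphi(j)\le n,\tag{3b}$$

$$A_{ij}\le t(l_i,j)-t(r_i,j)\le B_{ij},\tag{3c}$$

$$t(u,j)\le z,\tag{3d}$$

$$t(u,j)=0\ \text{ for }j<u^-,\qquad t(u,j)=z\ \text{ for }j\ge u^+.\tag{3e}$$

A solution $(t,z)$ of (3) defines a sweep, whose setting at time $\theta\in[0,z)$ is

$$u(\theta)=1+|\{j:t(u,j)\le\theta\}|.\tag{4}$$

Thus $u$ moves to position $j+1$ at time $t(u,j)$. We call these times the *breakpoints* of $u$.

**Lemma 1.** *Every solution of (2) gives a solution of (3) with the same $z$. Conversely, the sweep of a solution $(t,z)$ of (3) is a solution of (2) with value $z$.*

**Proof.** Start from a solution of (2). Conditions (3a), (3d) and (3e) are immediate. Condition (3b) holds because $v\le j$ implies $u\le\varphi(j)$. Since $r_i\le j$ implies $l_i\le j$, the difference in (3c) is the dose of bixel $(i,j)$, so (3c) holds.

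Conversely, (3a) and (4) show that, for $j\le n$, we have $u(\theta)\le j$ if and only if $\theta<t(u,j)$. The range limits therefore follow from (3e). Consider a rule (1) and let $j=v(\theta)$. If $\varphi(j)=n+1$, the rule holds. Otherwise $j\le\varphi(j)\le n$ and $\theta<t(v,j)\le t(u,\varphi(j))$, so $u(\theta)\le\varphi(j)$. Finally, bixel $(i,j)$ is exposed exactly when $t(r_i,j)\le\theta<t(l_i,j)$, and (3c) gives (2b). ∎

**Lemma 2.** *Let $g(u,j)\ge0$ be integers of $O(w)$ bits. In $O(nm)$ time we can find the componentwise least solution of (3a)–(3c) with $t\ge g$, or decide that no such solution exists. The least solution consists of integers of $O(w)$ bits.*

**Proof.** Regard the pairs $p=(u,j)$ as nodes. Apart from the lower bounds, each inequality has the form $t(p')\ge t(p)+c(p,p')$, which we regard as an arc $(p,p')$ of length $c(p,p')$. Because $\varphi(j)\ge j$, no arc leads from a column to an earlier column.

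We treat the columns $j=1,\dots,n$ in turn. Once the earlier columns are fixed, the arcs leaving them only raise the lower bounds in column $j$. What remains is a system on $O(m)$ nodes whose arcs join nodes of the same or adjacent rows, and we give this system its least solution. By induction on $j$, every solution of (3a)–(3c) with $t\ge g$ satisfies the system of column $j$ and dominates the values computed there. It therefore suffices to solve one column in $O(m)$ time.

We eliminate the nodes of the column in the order of their rows, using Gaussian elimination for path problems [6]. Let $p$ be the next node. If $p$ has a loop of positive length, there is no solution. Otherwise we discard its loop. The constraints on $t(p)$ are then

$$t(p)\ge\max\Big\{g(p),\ \max_{(p',p)}\big(t(p')+c(p',p)\big)\Big\}\tag{5}$$

and $t(p)\le t(p'')-c(p,p'')$ for every arc $(p,p'')$. They can be met if and only if

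$$t(p'')\ge g(p)+c(p,p'')\quad\text{and}\quad t(p'')\ge t(p')+c(p',p)+c(p,p'')$$

for all such $p'$ and $p''$. We add these conditions as lower bounds and arcs, keep only the longest of any parallel arcs, and delete $p$.

If $p$ lies in row $i$, its remaining neighbors lie in rows $i$ and $i+1$. Hence the step takes $O(q^2)$ time, and the new arcs again join the same or adjacent rows. At the end we assign values in reverse order, taking equality in (5). The right side of (5) is nondecreasing in the values already assigned, so we obtain the least solution.

The eliminated nodes never contain a cycle of positive length, since its last node would have had a positive loop. Every arc length that we compute is thus the length of a simple path or cycle. Likewise, every bound or value is an original lower bound plus the length of a simple path. All these numbers are integers of $O(w)$ bits. ∎

We apply Lemma 2 twice. Let $t^0$ be the least solution for $g=0$, and let $z^0$ be its largest component. Let $t^1$ be the least solution for the lower bounds $g(u,j)=z^0$ if $j\ge u^+$, and $g(u,j)=0$ otherwise.

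**Lemma 3.** *If (2) is feasible, then $t^0$ and $t^1$ exist, $(t^1,z^0)$ solves (3), and $z^*=z^0$.*

**Proof.** Let $(t,z)$ be any solution of (3). Then $t^0$ exists and $t\ge t^0$, so $z\ge z^0$. Define, componentwise,

$$t'=\max\{t^0,\ t-(z-z^0)\}.$$

Difference inequalities are preserved by translations and by maxima, so $t'$ satisfies (3a)–(3c). Moreover $t'\le z^0$. For $j\ge u^+$ we have $t'(u,j)=z^0$. For $j<u^-$ we have $t^0(u,j)=t(u,j)=0$, and hence $t'(u,j)=0$.

Therefore $t^1$ exists and $g\le t^1\le t'$, which gives (3d) and (3e) for $(t^1,z^0)$. Lemma 1 now shows that $z^*=z^0$. ∎

We compute $t^1$, test (3d) and (3e), and report infeasibility if any step fails. This proves our first theorem.

**Theorem 1.** *The feasibility of problem (2) can be decided in $O(nm)$ time. If it is feasible, then $z^*$ is an integer, and the same computation yields an optimal sweep with integer breakpoints.*

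By scanning the $O(m)$ breakpoint lists once per setting, we can write the $K$ settings of this sweep in full in $O(nm+Km)$ time. This already removes the logarithmic factor from the bound of [8].

## 3. LISTING THE SHAPE MATRICES

Turning the sweep itself into a leaf sequence is as hard as sorting. For example, take $n=1$ with no constraints. Then $t(r_i,1)=0$ and $t(l_i,1)=M_{i1}$, so the rows close in the sorted order of $m$ arbitrary integers. No linear-time integer sorting algorithm is known for all word lengths. We therefore list a different optimal solution.

Our plan is to divide the rows into small blocks and to rearrange time within each block. Almost every move will then occur either on a coarse grid or in a time interval reserved for its block. Dividing a problem into word-sized parts is a familiar device [9]. Our way of filling time intervals resembles McNaughton's wrap-around rule [17], and equal slots also replace sorting in the alias method [19].

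Pătraşcu and Thorup [18] showed that a set of $w^{O(1)}$ integers of $w$ bits can be maintained deterministically, in linear space, with constant time per insertion, deletion and successor query. The same holds for $O(w)$-bit integers by simulating longer words. Keeping the head of each list in such a set, with the list number appended to break ties, gives the following property.

**Property 1.** *Any $O(w)$ sorted lists of $O(w)$-bit integers can be merged in time linear in their number and total length.*

We may assume $z^*>0$. If $m\le w$, Property 1 merges all the breakpoint lists and we are done. From now on, let $m>w$.

We call rows $w,2w,3w,\dots$ *separators*. The maximal groups of consecutive remaining rows are the *blocks*, numbered $0,1,2,\dots$. The *state* of a block is the tuple of values of its variables. The breakpoints of the one or two separators next to a block cut $[0,z^*)$ into at most $2qn+1$ half-open intervals, which we call the *cells* of that block. Cells of different blocks count as different, even if they are equal as intervals. There are at most $2m/w$ blocks, and $\log_2 nm\le w$, so we have the next property.

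**Property 2.** *There are $O(nm/w)$ cells and separator breakpoints. In $O(nm)$ total time we can spend $O(w)$ time on each of them, and we can sort them by comparisons.*

**Property 3.** *Let the separators follow the sweep. Within each cell, rearrange the states of its block in any way that preserves the total duration of each state. Then all settings remain admissible, and the delivered matrix and the beam-on time are unchanged.*

To verify Property 3, note that no two separators are adjacent. Every constraint therefore involves only one block and the separators next to it. These separators are constant on each cell of the block, so each combination of their values with a state of the block already occurs in the sweep. Also, each row spends the same total time in each position as before.

Using Property 1, we merge the breakpoint lists of each block and its neighboring separators, and split the result into cells. We record the first state of each cell in full. This takes $O(nw)$ time per block and $O(nm)$ time overall. If $\mu_J$ is the number of moves that the block makes strictly inside cell $J$, then $\sum_J\mu_J\le qnm$.

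Let $N$ be the least power of two greater than $qnm$. A cell $J$ has *class* $\kappa=\lfloor\log_2|J|\rfloor$, so there are $O(w)$ classes. The *unit* of class $\kappa$ is the power of two

$$\delta=\max\{1,\ 2^{\kappa-1}/N^2\}.$$

Every cell satisfies

$$|J|<4N^2\delta.\tag{6}$$

If $\delta>1$, then also $|J|\ge2N^2\delta$. In this case $J$ contains an interval $[\gamma,\gamma+N^2\delta)$ in which $\gamma$ is a multiple of $N^2\delta$, and we take the first such interval. If $J$ belongs to block $b$, its *reserved interval* is

$$R_J=[\gamma+bN\delta,\ \gamma+(b+1)N\delta).$$

It lies in $J$ because $b<N$. If $\delta=1$, we let $R_J$ be empty.

**Property 4.** *The reserved intervals of the cells of one class are pairwise disjoint.*

Indeed, two of them can meet only if they have the same $\gamma$ and the same $b$. The two cells then overlap and belong to the same block, so they coincide.

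An *event* consists of a time and the ordered list of moves that one block or one separator makes at that time.

**Lemma 4.** *In $O(\mu_J+w)$ time, a cell $J=[\alpha,\beta)$ can be rearranged as in Property 3 so that each of its events occurs at $\alpha$, at a multiple of $\delta$, or in $R_J$. The new schedule writes the whole state of the block at time $\alpha$ and has at most $2\mu_J+5qw$ moves.*

**Proof.** If $\delta=1$, we write the first state and keep the original moves. Suppose that $\delta>1$. Let $\sigma_1,\dots,\sigma_h$ be the successive states in $J$, with durations $y_1,\dots,y_h$. We have $h\le\mu_J+1\le N$.

Round $\alpha$ up and $\beta$ down to multiples $\alpha'$ and $\beta'$ of $\delta$. The two margins $[\alpha,\alpha')$ and $[\beta',\beta)$ have total length less than $2\delta$. A state $\sigma^*$ of largest duration lasts at least $|J|/N\ge2\delta$. We assign both margins to $\sigma^*$ and deduct their length from its duration. The remaining durations $y'_1,\dots,y'_h$ are nonnegative and add up to $\beta'-\alpha'$.

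Let $\rho_a=y'_a\bmod\delta$. The sum $\rho=\sum_a\rho_a$ is a multiple of $\delta$ and is less than $N\delta$. Let $P$ be the initial part of $R_J$ of length $\rho$. Then $P\subseteq[\alpha',\beta')$, and both ends of $P$ are multiples of $\delta$.

We fill $P$ with $\sigma_1,\dots,\sigma_h$, in this order, for durations $\rho_1,\dots,\rho_h$. We fill $[\alpha',\beta')\setminus P$ with the same states, in the same order, for durations $y'_1-\rho_1,\dots,y'_h-\rho_h$, skipping over $P$ when we reach it. Each state keeps its total duration. Every change of state inside $J$ but outside $P$ occurs at a multiple of $\delta$.

If zero durations are allowed, the new schedule consists of five runs,

$$(\sigma^*),\quad(\sigma_1,\dots,\sigma_f),\quad(\sigma_1,\dots,\sigma_h),\quad(\sigma_f,\dots,\sigma_h),\quad(\sigma^*),$$

for some index $f$. At the start of each run we write the whole state, using at most $qw$ moves. Inside the runs we use the original moves, each of them twice. The states $\sigma^*$ and $\sigma_f$ are found by replaying the original moves from $\sigma_1$.

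Moves with the same time are joined, in order, into one event. Moves at time $\beta$ are dropped, because at that time either the next cell writes its whole state or the schedule ends. Both bounds follow. ∎

We illustrate the construction with the unit $\delta=10$, chosen for readability. Let $J=[3,98)$, let the durations be $(27,46,22)$, and suppose that $R_J$ starts at 40. State $\sigma_2$ takes the margins, which leaves $(27,31,22)$ with remainders $(7,1,2)$. Hence $P=[40,50)$, and the new schedule is as follows.

| Start | 3 | 10 | 30 | 40 | 47 | 48 | 50 | 70 | 90 |
|---|---|---|---|---|---|---|---|---|---|
| State | $\sigma_2$ | $\sigma_1$ | $\sigma_2$ | $\sigma_1$ | $\sigma_2$ | $\sigma_3$ | $\sigma_2$ | $\sigma_3$ | $\sigma_2$ |

We apply Lemma 4 to every cell. By Property 2, the total time and the total number of moves are $O(nm)$. It remains to put the events of all blocks and separators in order.

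**Lemma 5.** *In $O(nm)$ time, the events can be distributed among $O(w)$ lists, each sorted by time.*

**Proof.** We distinguish three kinds of events.

The first kind consists of the events of separators and the events at left ends of cells. By Property 2, we can sort them into one list by comparisons.

The second kind consists of the other events that lie in the reserved interval of their own cell. The events of one cell are already in order. For each class, we sort the reserved intervals by comparisons and concatenate their events. By Property 4, this gives one sorted list per class.

Every remaining event occurs at a multiple of the unit of its cell. Fix a class $\kappa$ with unit $\delta$, and let $U_\kappa$ be the set of multiples of $\delta$ covered by the cells of this class. There are $O(N)$ cells, so (6) gives $|U_\kappa|=O(N^3)$. We replace the time $\theta$ of an event by its rank, the number of smaller elements of $U_\kappa$. For an event of the cell $[\alpha,\beta)$, this rank is

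$$|U_\kappa\cap[0,\alpha)|+\theta/\delta-\lceil\alpha/\delta\rceil.$$

To find the first term for all cells of the class, we sort them by left endpoint and scan them. During the scan we maintain the current component of their union and the number of multiples of $\delta$ in earlier components. Each rank is then available in constant time.

Since $w<m<N$, the pair consisting of $\kappa$ and the rank can be encoded as an integer of size $O(N^4)$. We sort the events of all classes together by these integers, using radix sort in base $N$. This takes a constant number of passes and $O(nm)$ time. Ranks preserve order within a class, so we obtain one more sorted list per class. ∎

Figure 1 summarizes the algorithm.

```
algorithm leaf-sequence;
begin
    compute z* and an optimal sweep, or report that (2) is infeasible;
    if m ≤ w then merge the breakpoint lists of all variables
    else begin
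        for each block do merge its lists and split them into cells;
        for each cell do rearrange it as in Lemma 4;
        form the sorted lists of Lemma 5;
        merge these lists;
    end;
    return one setting for each distinct event time in [0, z*);
end;
```

FIG. 1. The algorithm for problem (2). Time 0 always counts as an event time.

The last merge takes $O(nm)$ time by Property 1. Let $0=\theta_1<\dots<\theta_K$ be the distinct event times, and put $\theta_{K+1}=z^*$. Events with the same time belong to different blocks or separators, so their relative order does not matter. We output the moves at time $\theta_k$ together with the weight $x_k=\theta_{k+1}-\theta_k$. By Property 3, this is a solution of (2) with value $z^*$. We have established our main result.

**Theorem 2.** *Suppose that each row has a bounded number of variables, constrained by rules of the form (1) and by range limits. On a word RAM, a deterministic algorithm solves problem (2) in $O(nm)$ time. It either reports infeasibility or returns a leaf sequence with $O(nm)$ moves and integer weights whose beam-on time is minimum among all solutions with real weights.*

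## 4. A LOWER BOUND FOR COMPARISON-BASED ALGORITHMS

Our algorithm uses digits of computed numbers as memory addresses. We now show that comparisons alone do not suffice, whichever solution is listed and even if the beam-on time is allowed to be far from optimal. We consider the unconstrained problem with $A=B=M$.

For fixed $m$ and $n$, we model a *comparison-based algorithm* as a finite binary tree. Each inner node asks an arbitrary yes-or-no question about $M$. Each terminal node carries the moves of a leaf sequence, whose weights may depend on $M$ in any way. The *cost* on input $M$ is the number of questions asked plus the number of moves returned. This covers every deterministic algorithm, with running time bounded in terms of $m$ and $n$, that computes freely with the entries but lets them influence the leaf positions only through comparisons.

Our proof counts terminal nodes by volume, a technique used for linear decision trees by Björner et al. [3]. Put $d=nm$ and regard matrices as points of $\mathbb R^d$.

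**Lemma 6.** *Let a leaf sequence have at most $\tau d$ moves, and let $\Pi$ be the convex hull of $0$ and its shape matrices. Then*

$$\operatorname{vol}\Pi\le\frac{(2e\tau^2)^d}{d!}.$$

*If $\tau<1$, then $\operatorname{vol}\Pi=0$.*

**Proof.** Let $S_0=0,S_1,\dots,S_K$ be the shape matrices. We may omit settings that are reached without a move, so $K\le\tau d$. If $K<d$, the volume is zero.

For $X\in\Pi$, take a basic optimal solution of $\min\{\sum x_k:\sum x_kS_k=X,\ x\ge0\}$. Its value is at most 1, so $X$ lies in a simplex spanned by $0$ and at most $d$ of the $S_k$. Up to a set of volume zero, $\Pi$ is therefore covered by at most $\binom Kd\le(e\tau)^d$ simplices with vertices $S_{k_0},\dots,S_{k_d}$, where $0=k_0<k_1<\dots<k_d$.

Define the linear map $D$ by $(DX)_{ij}=X_{ij}-X_{i,j-1}$, with $X_{i0}=0$. This is the transformation used in [1], and it has determinant 1. Row $i$ of $DS_k$ is $\mathbf e_{l_i}-\mathbf e_{r_i}$, where $\mathbf e_j$ is the $j$th unit vector and $\mathbf e_{n+1}=0$. One move changes this expression by at most 2 in the $\ell_1$-norm. Hence the vectors $V_a=D(S_{k_a}-S_{k_{a-1}})$ satisfy

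$$\sum_{a=1}^d\|V_a\|_1\le2\tau d.$$

By Hadamard's inequality and the inequality of arithmetic and geometric means, the simplex has volume

$$\frac{|\det(V_1,\dots,V_d)|}{d!}\le\frac{\prod_a\|V_a\|_1}{d!}\le\frac{(2\tau)^d}{d!}.$$

Multiplying by the number of simplices completes the proof. ∎

Let $1\le\lambda\le m$. Suppose that a comparison-based algorithm has worst-case cost $\tau d$ and delivers every $M$ exactly with beam-on time at most $\lambda z^*$. At most $2^{\tau d}$ terminal nodes can be reached, and each of them has a polytope $\Pi$ as in Lemma 6. Consider the set

$$Q=\{X:0\le X_{i1}\le\dots\le X_{in}\le1\text{ for all }i\},$$

whose volume is $(n!)^{-m}$.

Let $X\in Q$ be rational, and choose a positive integer $H$ such that $M=HX$ is integral. The values $t(r_i,j)=0$ and $t(l_i,j)=M_{ij}$ solve (3) with $z=H$, so $z^*\le H$. The algorithm thus represents $M$ with total weight at most $\lambda H$. It follows that $X\in\lambda\Pi$ for the terminal node reached. The finitely many closed sets $\lambda\Pi$ cover the rational points of $Q$, and therefore cover $Q$.

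Lemma 6 now gives $\tau\ge1$ and

$$(n!)^{-m}\le2^{\tau d}\lambda^d\,\frac{(2e\tau^2)^d}{d!}.$$

Since $d!\ge(d/e)^d$ and $(n!)^m\le n^d$, taking $d$th roots yields

$$2^\tau\tau^2\ge\frac{m}{2e^2\lambda}.$$

Using $\tau\le2^\tau$ and $2e^2<15$, we conclude that

$$\tau\ge\max\Big\{1,\ \tfrac13\log_2\frac{m}{15\lambda}\Big\}=\Omega\Big(\log\frac{2m}{\lambda}\Big).$$

The sweep used above keeps every right leaf at $n+1$, so the same proof applies under the interleaf motion constraint.

For a matching upper bound in the unconstrained case, divide the rows into $\lfloor\lambda\rfloor$ groups of $O(m/\lambda)$ rows each. Deliver the groups one after another, keeping the other rows closed. Each group needs beam-on time at most $z^*$. Its sweep is found by Theorem 1, which uses only additions, subtractions and comparisons of the data, and is listed with a binary heap. The total cost is $O(nm\log(2m/\lambda))$. This proves the following theorem.

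**Theorem 3.** *Let $1\le\lambda\le m$. Among comparison-based algorithms that list an exact solution of the unconstrained problem with beam-on time at most $\lambda z^*$, the least worst-case cost is $\Theta(nm\log(2m/\lambda))$. The lower bound also holds under the interleaf motion constraint. In particular, listing an optimal solution requires $\Omega(nm\log m)$ steps in this model.*

## 5. CONCLUSIONS

On a word RAM, the $O(nm)$ bound of Ahuja and Hamacher extends to every collimator described by rules (1) and range limits, with or without dose tolerances, and it can include the leaf sequence. This is optimal because the input must be read. For comparison-based algorithms, combining the rows costs an unavoidable factor of order $\log m$ even in their original problem.

The rearranged sequence need not be unidirectional, and it may contain more shape matrices than the sweep. As in [1], we treat setup times as negligible. Minimizing the number of shape matrices is strongly NP-hard already for one row [2]. Our rules also do not cover the tongue-and-groove constraint without interleaf motion, or a minimum leaf opening.

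A natural next question concerns monotone inequalities with $\varphi(j)<j$, such as a required gap between opposite leaves. Section 3 uses only that the constraints join the same or adjacent rows, so it still applies once a sweep is known. The network of Section 2, however, acquires arcs that lead to earlier columns, and we do not know whether its least potential can be found in $O(nm)$ time.
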